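\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{latexsym}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newenvironment{proof}{\noindent{\sc Proof:}}{\nobreak\hfill\nobreak$\Box$\par\medskip}

\newcommand{\OPT}{\ensuremath{{\rm OPT}}}
\newcommand{\E}{\mathbb{E}}

\title{A Threshold at $3/2$ for Online Two-Dimensional Vector Packing with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the amount of advice that an online strategy needs to pack $n$ two-dimensional vectors with asymptotic competitive ratio $c$. For every $c>3/2$, $O(n)$ bits suffice. For $1\leq c<3/2$, the amount is $\Theta(n\log n)$, and we determine the optimal leading constant to be
$$
\beta(c)=\sup_{k\in\{2,3,\ldots\}}\big(1-2/k\big)\big(1-(k-1)(c-1)\big).
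$$
The same statements hold in every fixed dimension $D\geq2$ for angle restricted vectors, whose smallest coordinate is at least $\tau$ times the largest, for any fixed $0<\tau<1$. For such vectors we also obtain competitive ratio $(8+2\sqrt2)/7+\epsilon<1.547+\epsilon$ with logarithmic advice, regardless of $\tau$ and $D$. The previous bounds, for $D=2$, range from $2$ to $5/2$. When $\tau$ is at least an absolute constant $\tau_0<1$, logarithmic advice gives ratio $3/2+\epsilon$, and $3/2$ is optimal. Our strategies are not required to run in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

In online bin packing, items of size at most one arrive in sequence, and each must be assigned to a unit bin before the next one is seen. A strategy is judged by its {\em competitive ratio}, which compares the number of bins it uses to the optimal number. All ratios in this paper are asymptotic. The best possible ratio for bin packing lies between $1.54278$~\cite{BBDEL-lower} and $1.57829$~\cite{BBDEL-upper}.

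In {\em vector packing}, the items are vectors in $[0,1]^D$ and a bin has unit capacity in each coordinate. Here {\sc FirstFit} has ratio $D+7/10$~\cite{GGJY}. No deterministic strategy has ratio below $2.0373$ for $D=2$~\cite{BBDEL-card}, and for large $D$ the ratio is $\Omega(D/\log^2D)$~\cite{BEL}.

The {\em advice model\/}~\cite{BKKKM} measures how much information about the future is needed to overcome such bounds. In one dimension, logarithmic advice gives ratio $3/2$~\cite{BKLL}, constant advice gives $1.47012+\epsilon$~\cite{ADKRR}, and linear advice gives $1+\epsilon$~\cite{RRS}. Nilsson and Vujovic~\cite{NV} study the two-dimensional problem. With logarithmic advice they reach ratio $5/2$. For vectors confined to a cone of angle $\gamma>0$ around the diagonal, they reach a ratio between $2$ and $5/2$ that depends on $\gamma$. They ask for lower bounds on the advice, or for a function that relates the advice to the competitive ratio.

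\subsection{Our Results}

Call a vector {\em $\tau$-restricted\/} if its smallest coordinate is at least $\tau$ times its largest. For $D=2$ this is the cone of~\cite{NV}, with $\tau=\tan(\pi/4-\gamma/2)$. The value $\tau=0$ imposes no restriction, and $\tau=1$ gives ordinary bin packing. For $c\geq1$, let
\begin{align}\label{eqn:beta}
\beta(c)=\sup_{k\in\{2,3,\ldots\}}\Big(1-\frac2k\Big)\big(1-(k-1)(c-1)\big).
\end{align}
This function is continuous, and it is positive exactly when $c<3/2$.

We show that $\beta$ is the function asked for, on the scale $n\log n$. In Section~\ref{sec:lower}, we prove that ratio $c$ requires $(\beta(c)-o(1))n\log n$ bits, for every $D\geq2$ and $\tau<1$. In Section~\ref{sec:match}, we reach ratio $c+\epsilon$ with $\beta(c)n\log n+O(n)$ bits, provided that $D=2$ or $\tau>0$. In these cases the advice complexity therefore jumps from $O(n)$ to $\Theta(n\log n)$ as the ratio drops below $3/2$. By~\cite{RRS}, one-dimensional bin packing has no such jump at any ratio above~$1$, yet the jump appears in an arbitrarily narrow cone.

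In Section~\ref{sec:log}, we show that for $\tau>0$ logarithmic advice comes close to this threshold. It gives ratio $(8+2\sqrt2)/7+\epsilon<1.547+\epsilon$ in every fixed dimension, which improves on~\cite{NV} for all $0<\gamma<\pi/2$. For $\tau$ above an absolute constant $\tau_0<1$ it gives ratio $3/2+\epsilon$, so the jump is then from $O(\log n)$ to $\Theta(n\log n)$. Unlike the strategies of~\cite{NV}, these strategies are not claimed to be efficient.

Several ingredients come from earlier work. The lower bound combines distinct subset sums, used by Boyar {\em et al.}~\cite{BKLL} against optimal strategies, with opposite perturbations of two coordinates, used by Woeginger~\cite{Woe} for offline hardness. The observation that removing one vector from a bin creates slack, and the resulting factor $3/2$, underlie the offline results of Bansal {\em et al.}~\cite{BEK}. We also use linear grouping~\cite{FL,RRS}, the replacement of random bits by advice~\cite{BKKK}, and two theorems on online matching that we state below. Lemma~\ref{lem:charge} is related to the analysis of greedy matching on a random vertex sample by Konrad {\em et al.}~\cite{KMM}.

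\section{Preliminaries}\label{sec:prel}

The input is a sequence $\sigma$ of $n$ non-zero $\tau$-restricted vectors in $[0,1]^D$. A set of vectors {\em fits\/} in a bin if its sum has $L_\infty$-norm at most~$1$. Vectors are compared coordinatewise. A strategy $A$ is {\em $c$-competitive\/} if $|A(\sigma)|\leq c|\OPT(\sigma)|+O(1)$ for all $\sigma$, where $A(\sigma)$ is its packing and $\OPT(\sigma)$ is an optimal packing.

Strategies are deterministic and may read bits from a tape, written by an oracle that knows $\sigma$~\cite{BKKKM}. The {\em advice complexity\/} is the largest number of bits read on a sequence of size $n$. An integer that is polynomial in $n$ can be sent in $O(\log n)$ bits with a self-delimiting code. Logarithms are binary, and hidden constants may depend on $D$, $\tau$, $c$, and $\epsilon$.

We use the following two results.
\begin{description}
\item[(M1)] D\"urr {\em et al.}~\cite[Theorem~2]{DKR}. Let a bipartite graph have $M$ vertices on each side, where those on one side arrive online with their edges. For every $\epsilon>0$, a deterministic strategy with $O(M/\epsilon^5)$ bits of advice finds a matching of at least $1-\epsilon$ times the maximum size.
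\item[(M2)] Gamlath {\em et al.}~\cite[Theorem~1.2]{GKMSW}. Let the vertices of an arbitrary graph arrive online, each with its edges to earlier vertices, and let an edge be selectable only when it is revealed. For some absolute constant $\alpha>0$, a randomized algorithm finds a matching whose expected size is at least $1/2+\alpha$ times the maximum.
\end{description}

In the rest of this section we assume that $\tau>0$. We first dispose of very small vectors.

\begin{lemma}\label{lem:tiny}
For $\tau>0$ and $\epsilon>0$ there is a $\delta>0$ with the following property. Without advice, $\sigma$ can be transformed online into a sequence $\sigma'$ of at most $n$ vectors, all $\tau$-restricted and with all coordinates at least $\delta$, so that an online packing of $\sigma'$ yields one of $\sigma$ in the same bins, and $|\OPT(\sigma')|\leq(1+\epsilon)|\OPT(\sigma)|+O(1)$.
\end{lemma}
\begin{proof}
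Let $1/\theta$ be a large integer and $s=\theta^{D+1}$. A vector $v$ is {\em tiny\/} if $\|v\|_\infty\leq\theta s$. Its {\em direction\/} $u$ is $v/\|v\|_\infty$ with the coordinates rounded up to multiples of $\theta$. There are at most $\theta^{-D}$ directions, each is $\tau$-restricted, and
\begin{align}\label{eqn:direction}
v\leq\|v\|_\infty u\leq(1+\theta/\tau)v.
\end{align}
The tiny vectors of each direction $u$ are collected by {\sc NextFit} into bundles of total norm at most $s$. When a bundle is started we issue the vector $su$, and all members of the bundle go to the bin that receives $su$. Other vectors are issued unchanged. All coordinates are then at least $\delta=\tau\theta s$.

Let $N=|\OPT(\sigma)|$. Let $a_u$ be the total norm of the tiny vectors of direction $u$, and $a_{u,B}$ the part of it in bin $B$ of $\OPT(\sigma)$. Then $\sum_ua_u\leq N/\tau$, and there are at most $a_u/((1-\theta)s)+1$ bundles of direction $u$. By~(\ref{eqn:direction}), the tiny vectors in $B$ can be replaced by $\lfloor a_{u,B}/((1+\theta/\tau)s)\rfloor$ copies of $su$ for each $u$. The copies left over have total norm at most
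$$
\sum_u\Big(\frac{a_u}{1-\theta}-\frac{a_u}{1+\theta/\tau}+(N+1)s\Big)\leq\Big(2\theta+\frac\theta\tau\Big)\frac N\tau+\theta(N+1).
$$
We pack them $1/s$ to a bin and choose $\theta$ small enough.
\end{proof}

The lemma remains true if $\delta$ is decreased. A bin holds at most $1/\delta$ vectors of $\sigma'$. Let $g=\lceil\delta^{-2}\rceil$ and $T=\{1/g,2/g,\ldots,1\}^D$. The {\em type\/} of a vector is the point of $T$ obtained by rounding its coordinates up. A {\em pattern\/} is a multiset of types that fits in a bin. Rounding adds at most $\delta$ to each coordinate of a bin, and removing a vector subtracts at least $\delta$. Hence,
\begin{align}\label{eqn:proper}
\mbox{the types of any proper subset of a bin form a pattern.}
\end{align}

Let $W$ be the set of non-negative weight functions on $T$ under which every pattern has weight at most~$1$. A single type is a pattern, so $W\subseteq[0,1]^T$. We write $w_v$ for the weight of the type of $v$. For $r\in\mathbb{R}_{\geq0}^T$, let $\Lambda(r)$ be the least fractional number of patterns that cover each type $t$ at least $r_t$ times. By linear programming duality,
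\begin{align}\label{eqn:dual}
\Lambda(r)=\max_{w\in W}w\cdot r.
\end{align}
Suppose a strategy is told the number $r_t$ of vectors of each type in some subsequence that it can recognize. It can then pack this subsequence into $\Lambda(r)+|T|$ bins, by rounding up a basic optimal solution and reserving those patterns in advance.

\section{A Lower Bound for Ratios below $3/2$}\label{sec:lower}

Let $D\geq2$ and $\tau<1$, and let $A$ be a $c$-competitive strategy that reads at most $\ell$ bits on sequences of size $n$. Fix $k\geq3$ such that $\varphi=1-(k-1)(c-1)>0$, let $n$ be large, and let $N=\lfloor n/k\rfloor$. We use vectors of the form
$$
u(x)=\Big(\frac1k+\zeta x,\ \frac1k-\zeta x,\ \frac1k,\ldots,\frac1k\Big),
$$
where $\zeta>0$ is so small that all the vectors below are $\tau$-restricted and lie in $[0,1]^D$.

For each partition $\Pi$ of $\{1,\ldots,(k-1)N\}$ into $N$ blocks of size $k-1$, we construct a sequence. Its {\em prefix\/} consists of $u(2^i)$ for $1\leq i\leq(k-1)N$ and does not depend on $\Pi$. Its {\em suffix\/} has one vector $u(-\sum_{i\in P}2^i)$ for each block $P\in\Pi$. A block and its suffix vector fill a bin exactly, so $N$ bins suffice. We append fewer than $k$ copies of $(1,\ldots,1)$ to reach size $n$ and ignore these from now on. Strategy $A$ uses at most $cN+C$ bins, for a constant $C\geq0$.

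The first two coordinates of $u(x)$ sum to $2/k$. A bin therefore holds at most $k$ vectors, and we call it {\em full\/} if it holds $k$. In a full bin the arguments $x$ sum to zero. Since the blocks are disjoint and binary expansions are unique, the prefix vectors in the bin are then exactly those in the blocks of its suffix vectors. A full bin thus consists of one block and its suffix vector. If $A$ makes $F$ full bins, then $kN\leq(k-1)(cN+C)+F$. Hence, for every $\Pi$, at least
$$
F_0=\lceil\varphi N-(k-1)C\rceil
$$
bins contain exactly a block of $\Pi$ when the prefix ends.

The strategy can pack the prefix in at most $2^\ell$ ways. Each of these packings has at most $N$ bins with $k-1$ vectors, so there are at most $2^N$ ways to select $F_0$ such bins. Fix a selection and choose $\Pi$ uniformly at random. Given that $N-j$ of the selected sets are blocks, the next one is a block with probability
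$$
\binom{(k-1)j-1}{k-2}^{-1}\leq j^{-(k-2)}.
$$
All $F_0$ of them are therefore blocks with probability at most $(F_0!)^{-(k-2)}$. Every $\Pi$ agrees with some selection, so $2^{\ell+N}\geq(F_0!)^{k-2}$, and
$$
\ell\geq(k-2)\varphi N\log N-O(N)=(1-2/k)\,\varphi\,n\log n-O(n).
$$
Taking the supremum over $k$ gives our first theorem.

\begin{theorem}\label{thm:lower}
Let $D\geq2$, $0\leq\tau<1$, and $c\geq1$. Every $c$-competitive strategy for $\tau$-restricted vectors has advice complexity at least $(\beta(c)-o(1))\,n\log n$.
\end{theorem}

\section{Strategies with Logarithmic Advice for Restricted Vectors}\label{sec:log}

In this section $\tau>0$, and we work with the sequence $\sigma'$ of Lemma~\ref{lem:tiny}. Let $m$ be its size and $N=|\OPT(\sigma')|$, so that $m\leq N/\delta$.

By~(\ref{eqn:proper}), an optimal bin with $k\geq3$ vectors can be covered fractionally by $k/(k-1)\leq3/2$ patterns. Optimal bins with two vectors can be served by greedy matching, also at cost $3/2$ each. The difficulty is that the two kinds of bins may contain vectors of the same type, and logarithmic advice cannot say which vector is of which kind. We therefore divide the vectors between the two methods at random, with probabilities that depend on a weight function $w\in W$.

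\subsection{Pairing Rules}

A {\em pairing rule\/} treats each vector in one of three ways. The vector may open a bin and {\em wait}. It may {\em join\/} a waiting vector with which it fits, after which their bin is closed. Or it may be {\em planned}, which means that it goes to a reserved pattern. If $U$ bins are opened by waiting vectors and $r_t$ vectors of type $t$ are planned, then the {\em cost\/} is $U+\Lambda(r)$.

We give each vector $v$ an independent uniform number $\xi_v\in[0,1)$ and each type $t$ two thresholds $0\leq a_t\leq b_t\leq1$. Our two rules treat a vector $v$ of type $t$ as follows.
\begin{description}
\item[The greedy rule:] $v$ is {\em active\/} if $\xi_v<b_t$. An inactive vector is planned. An active vector joins the earliest waiting vector with which it fits. If there is none, it waits if $\xi_v<a_t$ and is planned otherwise.
\item[The matching rule:] $v$ is planned if $\xi_v\geq a_t$. Otherwise it is passed to the algorithm of (M2), where two vectors are adjacent if they fit together. It joins the earlier vector to which it is matched, if any, and waits otherwise.
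\end{description}

\begin{lemma}\label{lem:derandomize}
There is a deterministic strategy with $O(\log n)$ bits of advice whose number of bins on any $\sigma'$ exceeds the expected cost of either rule, with any thresholds, by at most $|T|+1$.
\end{lemma}
\begin{proof}
We follow the method of~\cite{BKKK}. A {\em seed\/} consists of the $m$ numbers $\xi_v$ and the random bits of the algorithm of (M2). Given the seed, a threshold matters only through the number of values $\xi_v$ below it, so a rule and its thresholds can be specified with $O(\log m)$ bits. The rules see only the {\em outline\/} of $\sigma'$, that is, the sequence of types and the set of pairs that fit together. There are $2^{O(m^2)}$ outlines.

For a fixed outline, let $X\leq m$ be the least cost over both rules and all thresholds, as a function of the seed. By Markov's inequality, $X\leq\E X+1$ with probability at least $1/(m+1)$. By a union bound, some list of $O(m^3)$ seeds contains such a seed for every outline. We fix one list for each $m$. The advice gives $m$, the position of the seed in the list, the best rule and thresholds for that seed, and the resulting counts $r$.
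\end{proof}

The function $\Lambda$ is not additive. The next lemma lets us treat it as if it were, with the same weights that determine the thresholds.

\begin{lemma}\label{lem:fixed}
Let the thresholds of the greedy rule be continuous functions of $w\in W$. For every $\sigma'$ there is a $w\in W$ such that $\bar r=\E r$ satisfies $\Lambda(\bar r)=w\cdot\bar r$. For this $w$, the expected cost is at most $\E[U+w\cdot r]+O(\sqrt m)$.
\end{lemma}
\begin{proof}
The vector $\bar r$ is a polynomial in the thresholds and hence a continuous function $\bar r(w)$. Map $w$ to the point of the polytope $W$ nearest to $w+\bar r(w)$. By Brouwer's theorem this map has a fixed point $w$. At a fixed point, $\bar r(w)\cdot(w'-w)\leq0$ for all $w'\in W$, so $\Lambda(\bar r)=w\cdot\bar r$ by~(\ref{eqn:dual}).

Now compare two runs that differ only in $\xi_v$. Just after $v$ is served, their sets of waiting vectors differ in at most one element. Suppose that at some point the sets are $Q\cup\{z\}$ and $Q$. The next vector acts identically in both runs unless it joins $z$ in the first. In that case there are two possibilities in the second run. If it joins another vector or waits, the sets again differ in one element. If it is planned, the sets become equal and remain so. Thus at most one vector besides $v$ is planned in only one of the runs, and each $r_t$ changes by at most~$2$.

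The Efron--Stein inequality gives ${\rm Var}(r_t)\leq2m$. Since $W\subseteq[0,1]^T$, we have $\Lambda(r)\leq\Lambda(\bar r)+\|r-\bar r\|_1$, and the lemma follows.
\end{proof}

Fix $0<\epsilon\leq1/25$ and let $\psi(x)=\min\{1,\max\{0,x/\epsilon\}\}$. For the greedy rule we always use
$$
b_t=\psi(w_t-1/2)\qquad\mbox{and}\qquad a_t=q_tb_t,
$$
where $q_t\in[0,1]$ is a continuous function of $w$ that we choose later. Active vectors have weight above $1/2$, and inactive ones have weight below $1/2+\epsilon$. Given the set of active vectors, the events $\xi_v<a_t$ for active $v$ are independent {\em coins\/} with probabilities $q_v=q_t$. Let
$$
f_v=q_v+(1-q_v)w_v\leq1.
$$

\begin{lemma}\label{lem:charge}
Fix the set of active vectors and a number $\lambda\in[0,1]$. Under the greedy rule, $U+w\cdot r$ can be charged to the vectors so that
\begin{description}
\item[(a)] an inactive vector $v$ is charged $w_v$,
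\item[(b)] an active vector $v$ has expected charge at most $\max\{\lambda,f_v\}$, and
\item[(c)] if two active vectors fit together and both satisfy $f_v-q_v\lambda\leq\lambda$ and $f_v\leq F$, where $F\geq\lambda$, then their expected charges sum to at most $F+\lambda$.
\end{description}
\end{lemma}
\begin{proof}
A planned vector pays its weight, and a vector that joins pays $\lambda$. A vector that waits pays $1-\lambda$ if it is later joined and $1$ otherwise. The payments sum to $U+w\cdot r$, and (a) holds.

Call an active vector $v$ {\em lonely\/} if it does not join and, in the run where its coin is set to ``wait'' and all other coins are unchanged, it is never joined. Neither joining nor being lonely depends on the coin of $v$. Given the other coins, the expected charge of $v$ is $\lambda$ if it joins, $f_v$ if it is lonely, and $f_v-q_v\lambda$ otherwise. This proves (b).

For (c), it suffices to show that two active vectors that fit together are never both lonely. Let $u$ precede $v$ and suppose that $u$ is lonely. In the run where $u$ waits, it is still waiting when $v$ arrives, so $v$ joins some vector. No vector ever selects $u$ in that run, so all other vectors behave in the same way if $u$ is planned. Hence $v$ joins in the actual run and is not lonely.
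\end{proof}

\begin{lemma}\label{lem:three}
Let $w\in W$. A bin with at least three vectors has weight at most $3/2$. If it contains a vector $u$ with $w_u>1/2$, then each other vector has weight at most $1-w_u$ and is thus inactive, and together they have weight at most $2(1-w_u)$.
\end{lemma}
\begin{proof}
By~(\ref{eqn:proper}), each proper subset of the bin has weight at most~$1$. If the bin has $k$ vectors, averaging over its subsets of size $k-1$ bounds its weight by $k/(k-1)$. For the second claim, take any other vector $v$. Both $\{u,v\}$ and the bin without $v$ are proper subsets. Hence $v$ has weight at most $1-w_u$, and so do the vectors other than $u$ and $v$ taken together.
\end{proof}

In the two proofs that follow, $w$ is the weight function given by Lemma~\ref{lem:fixed}. In each we exhibit a rule with expected cost at most $RN+O(\sqrt m)$. Since $\sqrt m=O(\sqrt N)$, Lemmas~\ref{lem:tiny} and~\ref{lem:derandomize} then give a strategy that uses at most $(R+\epsilon)(1+\epsilon)|\OPT(\sigma)|+O(1)$ bins, and it only remains to rescale~$\epsilon$.

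\subsection{A Strategy for Every Cone}

\begin{theorem}\label{thm:cone}
For every $D$, $\tau>0$, and $\epsilon>0$, there is a strategy for $\tau$-restricted vectors that reads $O(\log n)$ bits of advice and has competitive ratio at most
$$
\frac{8+2\sqrt2}{7}+\epsilon.
$$
\end{theorem}
\begin{proof}
Let $\lambda=(1+2\sqrt2)/7\approx0.5469$, so that $7\lambda^2=2\lambda+1$ and $1/2+\epsilon\leq\lambda$. Use the greedy rule with $q_t=0$ for $w_t\leq\lambda$ and
$$
q_t=\frac{w_t-\lambda}{w_t+\lambda-1}\qquad\mbox{for }w_t>\lambda.
$$
Then $f_v-q_v\lambda=w_v-q_v(w_v+\lambda-1)\leq\lambda$ for all $v$. We fix the active set and show that every bin of $\OPT(\sigma')$ has expected charge at most $1+\lambda$.

A bin with one vector is charged at most~$1$. For a bin with two active vectors, we apply Lemma~\ref{lem:charge}(c) with $F=1$. In any other bin with two vectors, one is charged at most $1/2+\epsilon\leq\lambda$ and the other at most~$1$. A larger bin without active vectors is charged at most $3/2$, by Lemma~\ref{lem:three}.

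Finally, consider a larger bin with an active vector $u$. The other vectors are charged at most $2(1-w_u)$ in total, so we need
$$
\max\{\lambda,f_u\}\leq2w_u+\lambda-1.
$$
Since $w_u>1/2$, this holds for $\lambda$, and it holds for $f_u$ when $w_u\leq\lambda$. When $w_u>\lambda$, we have $f_u=w_u+q_u(1-w_u)$, and the inequality follows from the identity
$$
(w_u+\lambda-1)^2-(w_u-\lambda)(1-w_u)=2\Big(w_u-\frac{3-\lambda}4\Big)^2\geq0.
$$
The expected cost is thus at most $(1+\lambda)N+O(\sqrt m)$.
\end{proof}

\subsection{A Strategy for Narrow Cones}

\begin{theorem}\label{thm:narrow}
There is an absolute constant $\tau_0<1$ such that, for every $D$, $\tau\geq\tau_0$, and $\epsilon>0$, there is a $(3/2+\epsilon)$-competitive strategy for $\tau$-restricted vectors that reads $O(\log n)$ bits of advice.
\end{theorem}
\begin{proof}
With $\alpha$ from (M2), choose $0<\rho\leq1/32$ so small that $p=1-16\rho$ satisfies
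\begin{align}\label{eqn:p}
(1/2+\alpha)p^2-(1-p)\geq1/2.
\end{align}
Let $\tau_0=1/(1+\rho/2)$ and take $\delta\leq\rho/2$. The {\em size\/} of a type, and of any vector of that type, is the $L_\infty$-norm of the type. The sizes in a bin sum to at most $1/\tau+\delta\leq1+\rho$. A multiset of total size $s\leq1$ can be repeated $\lfloor1/s\rfloor$ times in a pattern, so its weight is at most $1/\lfloor1/s\rfloor\leq2s$. In particular, weight above $1/2$ implies size above $1/2$.

Call a type {\em central\/} if its size lies in $(1/2,1/2+\rho]$. If two vectors of weight above $1/2$ share a bin, both have central types. Let $w^*$ be the largest weight of a central type, and give all types the same probability
$$
q=p\cdot\psi(w^*-3/4).
$$

If $q=0$, then $w^*\leq3/4$ and all vectors are planned. A bin with two vectors has weight at most $3/2$, since either both are central or one has weight at most $1/2$. Together with Lemma~\ref{lem:three}, this bounds the cost by $3N/2$.

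Assume from now on that $q>0$, so that $w^*>3/4$, and let
$$
\lambda=\frac{3-q}4+\epsilon\qquad\mbox{and}\qquad F=\frac{3+q}4+\epsilon.
$$
We claim that
\begin{align}\label{eqn:claim}
\sum_{v\in B\ {\rm inactive}}w_v+\sum_{v\in B\ {\rm active}}\max\{\lambda,f_v\}\leq\frac32+\epsilon
\end{align}
for every bin $B$ with at most one active vector. This is immediate if $B$ has at most two vectors, and it follows from Lemma~\ref{lem:three} if $B$ is larger and has no active vector. Otherwise, let $u$ be the active vector and $X$ the set of the others. We may assume that $X$ has weight above $1/2$. Then $w_u<3/4$ by Lemma~\ref{lem:three}, so $u$ contributes at most $F\leq1-4\rho+\epsilon$. It remains to show that $X$ has weight at most $1/2+4\rho$.

A multiset of size at most $1/2-\rho$ forms a pattern together with the heaviest central type, so its weight is below $1/4$. Hence the size of $X$ exceeds $1/2-\rho>6\rho$. It is also below $1/2+\rho$, because $u$ has size above $1/2$. If $X$ could be split into two parts of size at least $2\rho$ each, then both parts would have size below $1/2-\rho$, and $X$ would have weight below $1/2$. Such a split exists if all vectors in $X$ have size below $2\rho$. Therefore $X$ consists of one vector of size at least $2\rho$ and a remainder of size below $2\rho$. These have weights at most $1/2$ and $4\rho$, respectively, which proves~(\ref{eqn:claim}). We now have two cases.

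\medskip\noindent
{\em Case $0<q<p$.} Here $w^*<3/4+\epsilon$. Two active vectors in one bin are central, so both satisfy $f_v\leq F$ and
$$
f_v-q\lambda\leq\frac34-\frac q2+\frac{q^2}4+\epsilon\leq\lambda.
$$
Their bin contains nothing else by Lemma~\ref{lem:three}, and its expected charge is at most $F+\lambda=3/2+2\epsilon$ by Lemma~\ref{lem:charge}(c). All other bins are covered by~(\ref{eqn:claim}). The greedy rule thus has expected cost at most $(3/2+2\epsilon)N+O(\sqrt m)$.

\medskip\noindent
{\em Case $q=p$.} We change to the matching rule in a way that preserves $\bar r$. If type $t$ occurs $m_t>0$ times, we use the threshold $a'_t=1-\bar r_t/m_t$. The new counts $r'_t$ are binomial with means $\bar r_t$, so $\E\Lambda(r')\leq w\cdot\bar r+O(\sqrt m)$. Let $J$ and $J'$ be the numbers of vectors that join under the greedy rule and the matching rule, respectively. The two rules have the same expected number of unplanned vectors. The expected cost of the matching rule is therefore at most
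\begin{align}\label{eqn:switch}
\E[U+J+w\cdot r]-\E J'+O(\sqrt m).
\end{align}

Let $\nu$ be the size of a maximum matching among the active vectors. The greedy rule never plans a vector with $\xi_v<pb_t$, so $a'_t\geq pb_t$. Given the active set, each active vector is thus passed to the matching algorithm independently with probability at least $p$. This gives $\E J'\geq(1/2+\alpha)p^2\,\E\nu$.

In $U+J+w\cdot r$, a planned vector counts $w_v$ and every other vector counts~$1$. An active vector that does not join contributes $f_v$ in expectation, and one that joins contributes $1\leq f_v+1-p$. Since $J\leq\nu$, Inequality~(\ref{eqn:p}) shows that~(\ref{eqn:switch}) is at most
$$
\E\Big[\sum_{v\ {\rm inactive}}w_v+\sum_{v\ {\rm active}}f_v-\frac\nu2\Big]+O(\sqrt m).
$$
An optimal bin with two active vectors contributes at most $2$ to the sums, and there are at most $\nu$ such bins. All other bins are covered by~(\ref{eqn:claim}). The expected cost is thus at most $(3/2+\epsilon)N+O(\sqrt m)$.
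\end{proof}

\section{A Strategy that Matches the Lower Bound}\label{sec:match}

Our last strategy applies to general two-dimensional vectors, and to restricted vectors in any dimension. It has two ways to handle an optimal bin with $k$ vectors. It can rebuild the bin with about $(k-2)\log n$ bits, or it can use $k/(k-1)$ bins and a constant number of bits per vector. The next two lemmas provide these options. In both, the advice also marks the vectors concerned.

\begin{lemma}\label{lem:pointer}
Let $B_1,\ldots,B_M$ be disjoint sets of input vectors, each of which has at least two members and fits in a bin. For every $\epsilon>0$, their vectors can be packed online into $(1+\epsilon)M$ bins with $\lceil\log n\rceil\sum_i(|B_i|-2)+O(n)$ bits of advice.
\end{lemma}
\begin{proof}
The advice says whether a vector is the first of its set, the last, or neither. A first vector opens a bin. A vector that is neither first nor last is told the number of the bin opened for its set.

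Make a last vector $v$ adjacent to the bin of $B_i$ if all vectors of $B_i$ except the last precede $v$, and $v$ fits together with them. The strategy is told $M$, and one more bit per vector tells it when a bin lacks only its last vector. It therefore knows the neighbors of $v$ when $v$ arrives. This bipartite graph has a perfect matching, so by (M1) all but $\epsilon M$ of the last vectors can be placed with $O(n)$ further bits. The others open new bins.
\end{proof}

For $\tau>0$, the second option follows from~(\ref{eqn:proper}). For general two-dimensional vectors, removing a vector may create slack in only one coordinate, and we need a further argument. Call a set {\em $\eta$-loose\/} if it fits in a bin and some coordinate of its sum is at most $1-\eta$. A {\em fractional packing\/} of a set of vectors assigns values $z_S>0$ to some of its non-empty subsets, so that $\sum_{S\ni v}z_S=1$ for each of its vectors~$v$.

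\begin{lemma}\label{lem:loose}
Let $D=2$ and fix $\eta,\epsilon>0$. Suppose that a set of input vectors has a fractional packing by $\eta$-loose sets, of total value $Z$, in which every set with $z_S<1$ has at most $2/\eta$ members. Then these vectors can be packed online into $(1+\epsilon)Z+O(1)$ bins with $O(n)$ bits of advice.
\end{lemma}
\begin{proof}
We choose a small $\theta>0$, then a large integer $\kappa$, and last a large constant $h_0$. Let $K=\kappa^2$ and $L=2K^2+2K\geq2/\eta$.

\medskip\noindent
{\em Step 1: bounding the number of objects in a set.} A set with more than $L$ vectors has $z_S=1$, so it is disjoint from the other sets. We keep its $K^2$ vectors with largest $x$-coordinate and then the $K^2$ remaining vectors with largest $y$-coordinate. The rest have both coordinates at most $1/K^2$, and we replace them by a single {\em container\/} equal to their sum.

Among the replaced vectors, we {\em discard\/} the $K$ with largest $x$-coordinate and then the $K$ with largest $y$-coordinate. The others are called {\em sand}. Each sand vector is at most $1/K$ times its container, in both coordinates. The discarded vectors of all sets have total $L_1$-norm at most $4Z/K$. They are marked by the advice, and {\sc NextFit} on $L_1$-norms packs them into $8Z/K+1$ separate bins. Every set now has at most $L$ {\em objects}, each a vector or a container.

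\medskip\noindent
{\em Step 2: reserving slots.} Assign each set to the $x$-side or the $y$-side, according to a coordinate in which it is loose. We describe the $x$-side, and the $y$-side is symmetric. Let the {\em mass\/} $p_o$ of an object $o$ be the total value of the $x$-side sets that contain it. Its mass on the $y$-side is then $1-p_o$.

Round the $x$-coordinates of the objects of positive mass up to multiples of $\eta/L$. This divides them into at most $C=L/\eta+1$ {\em columns}. Let $h=\theta Z/C+h_0$. Sort each column by increasing $y$-coordinate and cut it into consecutive {\em groups}, closing a group as soon as its mass reaches $h$. All groups have mass below $h+1$, and all except the last in each column have mass at least $h$. The number of groups is at most $LZ/h+C\leq LC/\theta+C$, a constant independent of $h_0$.

The {\em slot\/} of a group is the vector formed by the rounded $x$-coordinate of its column and the least $y$-coordinate in the group. Replace each object of an $x$-side set by the slot of its group. The result fits in a bin, since the $x$-sum grows by at most $\eta$ and the $y$-sum does not grow. We call the corresponding multiset of groups the {\em layout\/} of the set. There is a constant number of layouts. For each of them we reserve $\lceil(1+3\theta)z\rceil$ bins, where $z$ is the total value of the sets with that layout.

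In these bins, the slot of any group that is not last in its column occurs at least $(1+3\theta)h$ times. We hand these slots to the preceding group of the column, if there is one. Each object of that group fits in such a slot. The last two groups of each column instead receive $\lceil(1+3\theta)h\rceil$ whole bins each, regarded as slots of size $(1,1)$. For the two sides together, the number of bins is at most
$$
(1+3\theta)(Z+4Ch)+O(1)=(1+3\theta)(1+4\theta)Z+O(1).
$$

Now send each object independently to its $x$-side group with probability $p_o$, and to its $y$-side group otherwise. The number of objects sent to a group has mean and variance below $h+1$. By Chebyshev's inequality it exceeds $(1+\theta)h$ with probability at most $(h+1)/(\theta h-1)^2$. For $h_0$ large enough, there is therefore an outcome in which no group receives more than $(1+\theta)h$ objects, and the oracle fixes one.

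The advice gives the number of bins of each layout, the assignment of slots to groups, and the number of vectors sent to each group. This takes $O(\log n)$ bits. Each vector that is an object is told its group, with $O(1)$ bits, and takes a free slot set aside for the vectors of that group. The strategy never needs to know the sizes of the slots.

\medskip\noindent
{\em Step 3: distributing the sand.} Consider a group that has received $M\geq1$ containers. It has $M'\geq M+2\theta h\geq(1+\theta)M$ slots that are not set aside for vectors, all of the same size. Rescale the axes so that this size is $(1,1)$. If a coordinate of the slot is zero, it is zero for all the sand as well, and we leave that axis unchanged. The sand of the $M$ containers now sums to at most $(M,M)$, and each sand vector has both coordinates at most $1/K$.

The {\em class\/} of a sand vector records which rescaled coordinate is the larger, and the ratio of the smaller to the larger, rounded up to a multiple of $1/\kappa$. There are at most $2(\kappa+1)$ classes. Each sand vector is told its group and its class. Among the $M'$ slots, it takes the one that so far holds the least sand of its class, measured in the larger coordinate of the class. This rule does not depend on the scaling.

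For the analysis, raise the smaller coordinate of each sand vector to match the rounded ratio. The total becomes at most $(1+1/\kappa)M$ in each coordinate, and the vectors of a class become parallel. The amount of one class in a slot then exceeds its average over the slots by at most $1/K$ in each coordinate. Each coordinate of a slot is therefore filled to at most
$$
\frac{1+1/\kappa}{1+\theta}+\frac{2(\kappa+1)}{\kappa^2},
$$
which is at most $1$ for large $\kappa$. The packing is thus feasible, and for small $\theta$ and large $\kappa$ it uses at most $(1+\epsilon)Z+O(1)$ bins.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume that $D=2$ or $\tau>0$. For every $c\geq1$ and $\epsilon>0$, there is a $(c+\epsilon)$-competitive strategy for $\tau$-restricted vectors that reads at most $\beta(c)\,n\log n+O(n)$ bits of advice.
\end{theorem}
\begin{proof}
If $\tau>0$, we replace the input by the sequence of Lemma~\ref{lem:tiny} and call all bins of its optimal packing {\em tight}.

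If $\tau=0$, and hence $D=2$, we fix a small $\eta>0$ and call a vector {\em small\/} if its $L_\infty$-norm is below $\eta$. From each optimal bin we remove small vectors one at a time, until none is left or the sum of those removed has $L_\infty$-norm at least $\eta$. The removed vectors have $L_1$-norm less than $4\eta$ per bin. They are marked by the advice, and {\sc NextFit} packs them into $8\eta|\OPT(\sigma)|+1$ bins. The bins that are not $\eta$-loose after the removal are called {\em tight}. They contain no small vectors, and hence at most $2/\eta$ vectors each.

In both cases a tight bin has a bounded number of vectors. Let $N_k$ be the number of tight bins with $k$ vectors. A vector that is alone in a tight bin is marked and gets a bin of its own. For $k\geq2$, let
$$
\varphi_k=\max\{0,\,1-(k-1)(c-1)\}.
$$
We select $\lfloor\varphi_kN_k\rfloor$ of the tight bins with $k$ vectors and apply Lemma~\ref{lem:pointer} to all the selected bins. Each unselected tight bin with $k\geq2$ vectors is replaced by its $k$ subsets of size $k-1$, each with value $1/(k-1)$. This is a fractional packing of its vectors, of value $k/(k-1)$.

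If $\tau>0$, these subsets give patterns by~(\ref{eqn:proper}). We pack their vectors from the type counts, as in Section~\ref{sec:prel}. If $\tau=0$, the subsets are $\eta$-loose. We add each remaining non-empty loose bin with value~$1$ and apply Lemma~\ref{lem:loose}.

Apart from factors that can be made arbitrarily close to $1$ and an additive constant, a loose bin costs $1$ and the tight bins with $k\geq2$ vectors cost
$$
\Big(\varphi_k+(1-\varphi_k)\frac k{k-1}\Big)N_k=\Big(1+\frac{1-\varphi_k}{k-1}\Big)N_k\leq cN_k.
$$
This proves the competitive ratio. By~(\ref{eqn:beta}) we have $(k-2)\varphi_k\leq\beta(c)k$, and $\sum_kkN_k\leq n$. The number of advice bits is therefore at most
$$
\lceil\log n\rceil\sum_{k\geq2}(k-2)\varphi_kN_k+O(n)\leq\beta(c)\,n\log n+O(n).
$$
\end{proof}

\section{Combining the Bounds}\label{sec:combine}

For $c>1$, we apply Theorem~\ref{thm:upper} with $c-\epsilon$ in place of $c$ and use the continuity of $\beta$. For $c=1$, the oracle can name the bin of every vector with $\lceil\log n\rceil$ bits. Together with Theorems~\ref{thm:lower}, \ref{thm:cone}, and~\ref{thm:narrow}, this gives the following corollary.

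\begin{corollary}
Let $D=2$ and $0\leq\tau<1$, or let $D\geq3$ and $0<\tau<1$. Write ${\rm adv}_A(n)$ for the advice complexity of a strategy $A$ for $\tau$-restricted vectors. For every $c\geq1$,
$$
\inf_{A\ c\text{\rm-competitive}}\ \limsup_{n\to\infty}\frac{{\rm adv}_A(n)}{n\log n}=\beta(c).
$$
Furthermore, there is a $c$-competitive strategy with advice complexity
$$
\left\{
\begin{array}{ll}
O(n)&\mbox{for $c>3/2$,}\\
O(\log n)&\mbox{for $c>(8+2\sqrt2)/7$, if $\tau>0$,}\\
O(\log n)&\mbox{for $c>3/2$, if $\tau\geq\tau_0$.}
\end{array}
\right.
$$
\end{corollary}

The terms for $k$ and $k+1$ in~(\ref{eqn:beta}) are equal at $c=1+2/((k-1)(k+2))$. Hence $\beta(c)=1-2c/3$ on $[6/5,3/2]$ and $\beta(c)=2-3c/2$ on $[10/9,6/5]$, with infinitely many further linear pieces as $c$ approaches~$1$.

The dimension-free ratio of Theorem~\ref{thm:cone} cannot be obtained from the angle restriction alone. The $\Omega(D/\log^2D)$ construction of~\cite{BEL} uses vectors that have one coordinate equal to $1$, while each other coordinate is either $0$ or a fixed small value. With $\tau=1/(2D^2)$, replace these three values by $1-D\tau$, $\tau$, and $2D\tau$, respectively. The same sets fit in a bin as before, and the vectors become $\tau$-restricted. For this value of $\tau$, logarithmic advice thus lowers the competitive ratio from $\Omega(D/\log^2D)$ to less than $1.547$.

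\section{Conclusions}\label{sec:conc}

For general two-dimensional vectors, and for vectors in a cone with $0<\tau<1$ in any fixed dimension $D\geq2$, we have determined the leading term of the advice complexity at every competitive ratio below $3/2$. In the same cases, linear advice suffices for every ratio above $3/2$.

For $0<\tau<1$, the best ratio that can be approached with logarithmic advice lies between $3/2$ and $1.547$. We have shown that it equals $3/2$ only for $\tau\geq\tau_0$, where $\tau_0$ depends on the constant in (M2), and we leave wider cones open. For unrestricted two-dimensional vectors with logarithmic advice, our results do not improve the ratio $5/2$ of~\cite{NV}. It would also be of interest to make the strategies of Section~\ref{sec:log} efficient, and to find the best ratio that linear advice allows for unrestricted vectors when $D\geq3$.

\end{document}
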